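# Linear Non-Gaussian Component Analysis with Noise of Intermediate Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear non-Gaussian component analysis (LNGCA) mixes $Q$ independent non-Gaussian sources in $\mathbb R^T$ with Gaussian noise of rank $T-Q$. We determine how far this rank can be raised. Let the noise have rank $T-k$, and let its covariance and the mixing matrix be unknown and generic. The source distributions are identifiable for all standardized sources if $k(k+1)/2>Q$, and they are not identifiable for finite normal mixtures if $k(k+1)/2<Q$. We then find the exact minimax rate for the mixing matrix, including its column lengths, at every rank. The sources have six moments, and their characteristic functions decay regularly like $|u|^{-\beta}$, with $\beta\ge2$ known. The rate is $n^{-1/2}$ if and only if $k(k+1)/2\ge Q$. Otherwise, with $\sigma=\beta(Q-k+1)$, it is $n^{-4/(4\sigma-1)}$ for $k\ge2$, $n^{-2/(2\sigma+1)}$ for $k=1$, and $1/\log n$ for $k=0$. For $\beta\ge3$, these three slow rates are also minimax for the source densities in $L^2$.

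## 1 Introduction

Consider an iid sample $x_1,\dots,x_n$ of
$$X=MS+M_NN,\tag{1}$$
where $X\in\mathbb R^T$, the vector $S\in\mathbb R^Q$ has independent standardized non-Gaussian entries, and $N$ is standard normal. The mixing matrix $M$, the noise covariance $\Psi=M_NM_N^\top$ and the source distributions are unknown. Write
$$\operatorname{rank}\Psi=T-k,\qquad 0\le k\le Q,$$
so that $k$ is the number of noise-free directions.

The case $k=Q$ is the LNGCA model of Risk, Matteson and Ruppert (2019), hereafter RMR. They study its identifiability and derive $\sqrt n$ asymptotics for their estimator, likelihood component analysis (LCA). The case $k=0$ is noisy independent component analysis (ICA). RMR compare these two cases by simulation, and they regard their rank assumption as necessary for the source distributions to be unique. We ask what happens at the ranks in between.

### 1.1 Motivation for intermediate ranks

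The directions of the columns of $M$ can be estimated at rate $n^{-1/2}$ whatever the noise rank. The harder task is to divide the variance along those directions between source and noise. This division determines the column lengths, the noise subspace and the shapes of the source densities. LNGCA settles it by assuming that every source can be observed without error.

We show that about $\sqrt{2Q}$ noise-free directions suffice, and that with fewer no estimator attains the parametric rate. The change is abrupt. The fMRI analysis of RMR has $T=272$ and $Q=30$, so LNGCA allows noise of rank 242. At these dimensions, for sources with the smoothness of the Laplace density ($\beta=2$), Theorem 2 gives the following rates.

| Noise rank | 242–264 | 265 | 270 | 271 | 272 |
|---|---|---|---|---|---|
| Minimax rate for $M$ | $n^{-1/2}$ | $n^{-4/191}$ | $n^{-4/231}$ | $n^{-2/121}$ | $1/\log n$ |

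### 1.2 Relation to other work

Virta et al. (2016) and Jin et al. (2019) develop further estimators and tests for LNGCA, keeping $k=Q$. In noisy ICA the column directions are identifiable, but the sources are determined only up to Gaussian summands (Kagan et al., 1973; Davies, 2004). Forré (2026) proves identifiability under any noise covariance for sources with no such summand. Wang and Seigal (2024) study identifiability of overcomplete mixtures with one Gaussian source. These identifiability results do not give rates.

The threshold $k(k+1)/2=Q$ is the bound of Ledermann (1937) in factor analysis; see also Shapiro (1985). Here the noise plays the role of the common factors, and the Gaussian summands of the sources play the role of the unique factors. Given this correspondence, our identifiability result follows quickly from Bekker and ten Berge (1997). The minimax rates are our main contribution.

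In deconvolution, Butucea and Matias (2005) obtain logarithmic rates when the noise level is unknown. Our case $k=0$ is a multivariate form of that problem and is included for completeness. Gassiat et al. (2022) treat unknown noise with independent blocks, also with logarithmic rates. Li and Vuong (1998), Bonhomme and Robin (2010) and Comte and Kappus (2015) obtain polynomial upper bounds from the identity of Kotlarski (1967) and its extensions. They take the loadings as known or $\sqrt n$-estimable, which we show is impossible beyond the threshold. We use their type of estimator as one step. We also use random-sign priors (Ingster and Suslina, 2003) and unbiased estimates of quadratic functionals (Bickel and Ritov, 1988; Butucea, 2007). We know of no earlier minimax rates for (1) with $0<k<Q$ and unknown $(M,\Psi)$.

Section 2 treats identifiability. Section 3 gives the rates for the mixing matrix, and Section 4 gives those for the source densities. Section 5 discusses limitations. All proofs are in Appendix A.

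## 2 LNGCA with noise of rank $T-k$

**Assumption 1.** $S_1,\dots,S_Q$ are independent and non-Gaussian, with mean zero and variance one. $N$ is standard normal and independent of $S$.

**Assumption 2.** $M\in\mathbb R^{T\times Q}$ and $M_N\in\mathbb R^{T\times(T-k)}$ have full column rank.

Let $V=M^\top\ker\Psi\subset\mathbb R^Q$. For $v\in V$, the combination $v^\top S$ is a linear function of $X$.

**Assumption 3.** If $k\ge1$, then $V$ is the row space of a $k\times Q$ matrix $A=[a_1,\dots,a_Q]$ such that (i) every $k\times k$ minor is nonzero, and (ii) the matrices $a_qa_q^\top$ span a space of dimension $\min\{Q,k(k+1)/2\}$.

Assumptions 2 and 3 hold for Lebesgue-almost every $(M,M_N)$. They imply that $\Sigma=MM^\top+\Psi$ is nonsingular. Define
$$B=(M^\top\Sigma^{-1}M)^{-1}M^\top\Sigma^{-1},\qquad \Gamma=B\Psi B^\top.$$
Then $Y=BX$ is the sum of $S$ and independent $N(0,\Gamma)$ noise. For $d\in(-\infty,1)^Q$ and $D=\operatorname{diag}(d)$, put
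$$M_d=M(I-D)^{1/2},\qquad \Psi_d=\Psi+MDM^\top.\tag{2}$$
This change moves variance $d_q$ from source $q$ into the noise. It preserves $\Sigma$ and the column directions.

**Theorem 1.**

*(i) Let $k(k+1)/2>Q$. For almost every $(M,M_N)$, the following holds for all sources satisfying Assumption 1. Suppose the law of $X$ has a second representation (1) satisfying Assumption 1, with a mixing matrix of rank $Q$ and noise of rank at most $T-k$. Then the two noise covariances agree, and the mixing matrices and source distributions agree up to a signed permutation.*

*(ii) Let $k(k+1)/2<Q$ and suppose Assumptions 1–3. If every source has a nondegenerate Gaussian summand, then the law of $X$ has a continuum of representations with noise rank $T-k$. They differ in both the column lengths and the standardized source distributions.*

Part (ii) covers the normal mixtures in the simulations of RMR. Some bound on the competing noise rank is needed even when $k=Q$, since a Gaussian summand can always be moved into noise of higher rank. Theorem 1 of RMR should be read with this restriction.

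### 2.1 Discrepancy measures

For the mixing matrix we use
$$\rho(\widehat M,M)=\min_P\|\widehat M-MP\|_F,$$
where $P$ runs over signed permutation matrices. Up to a constant, this is the PRMSE of RMR without their optional rescaling of the columns. For the densities $f=(f_1,\dots,f_Q)$, let $\rho(\hat f,f)^2$ be the minimum of $\sum_q\|\hat f_q-f_q\|_{L^2}^2$ over relabelings and reflections of the $f_q$.

## 3 Minimax rates for the mixing matrix

By Theorem 1(ii), consistent estimation at every rank requires a restriction on the sources. We use a form of ordinary smoothness (Fan, 1991). Write $\langle u\rangle=(1+|u|^2)^{1/2}$.

**Assumption 4.** For each $q$, $\mathrm E S_q^6\le K$ and the characteristic function $\psi_q$ of $S_q$ has no zeros. Its continuous logarithm $\ell_q$, with $\ell_q(0)=0$, satisfies for all $u$:

- (i) $|\operatorname{Re}\ell_q(u)+\beta\log\langle u\rangle|\le K$;
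- (ii) $|\ell_q'(u)|+|\ell_q''(u)|\le K$;
- (iii) $|\operatorname{Re}\ell_q'(u)|\le K/\langle u\rangle$.

For large $K$, examples are the standardized gamma distribution with shape $\beta$ and, for $\beta=2$, the Laplace distribution.

Fix $T$, $Q$ and $k$. Let $\Theta$ be a compact set of pairs $(M,\Psi)$ satisfying Assumptions 2 and 3, with nonempty interior among the pairs of noise rank $T-k$. Let $\mathcal P$ consist of all $(M,\Psi,f)$ with $(M,\Psi)\in\Theta$ and sources satisfying Assumptions 1 and 4. Put $\sigma=\beta(Q-k+1)$ and
$$
r_n=\begin{cases}
n^{-1/2}, & k(k+1)/2\ge Q,\\
n^{-4/(4\sigma-1)}, & k\ge2,\quad k(k+1)/2<Q,\\
n^{-2/(2\sigma+1)}, & k=1<Q,\\
1/\log n, & k=0.
\end{cases}
$$

**Theorem 2.** *Let $\beta\ge2$. There is $K_0=K_0(\beta,\Theta)$ such that, for each $K\ge K_0$,*
$$\inf_{\widehat M}\sup_{\mathcal P}\mathrm E\,\rho(\widehat M,M)^2\asymp r_n^2\qquad(n\to\infty).$$
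*If $k(k+1)/2<Q$, the same rate is minimax for $\Psi$ in Frobenius norm.*

LCA is inconsistent for $M$ whenever $k<Q$. Its estimate satisfies $\widehat M^\top\widehat\Sigma^{-1}\widehat M=I$, whereas $M^\top\Sigma^{-1}M=(I+\Gamma)^{-1}\ne I$.

Our estimator starts from a minimum-distance fit, which determines $(M,\Psi)$ up to a change of the form (2). If $k(k+1)/2\ge Q$, the rank constraint removes this freedom locally. Otherwise $d$ must be read from the decay of the source characteristic functions. Reaching frequency $U$ determines $d$ to within $U^{-2}$.

When $k\ge1$, such frequencies are reached through noise-free combinations of $Q-k+1$ sources, whose characteristic functions have size $u^{-\sigma}$. For $k=1$ there is only one such combination, and the sources are separated by differentiation. This reaches $U^{2\sigma+1}\asymp n$. For $k\ge2$ we combine the local energies of several combinations. This reaches $U^{4\sigma-1}\asymp n^2$, beyond the frequency at which the characteristic function falls below its sampling error. The matching lower bound randomizes the source phases and leaves their moduli unchanged.

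## 4 Minimax rates for the source densities

**Theorem 3.** *Let $\beta\ge3$ and $K\ge K_0$.*

*(i) If $k(k+1)/2<Q$, then $\inf_{\hat f}\sup_{\mathcal P}\mathrm E\,\rho(\hat f,f)^2\asymp r_n^2$.*

*(ii) If $k(k+1)/2\ge Q$, this risk is $O(n^{-(2\beta-1)/(2\sigma+1)})$.*

The bound in (ii) also holds for every $k\ge1$ when $(M,\Psi)$ is known, and beyond the threshold it is of smaller order than $r_n^2$. The rates in (i) are therefore caused by the unknown division between signal and noise. As $\beta\to\infty$, the exponent in (ii) tends to $1/(Q-k+1)$, while the polynomial exponents in (i) tend to zero.

## 5 Discussion

Over the class $\mathcal P$, the noise rank in LNGCA can be raised from $T-Q$ to
$$T-\left\lceil\frac{\sqrt{8Q+1}-1}{2}\right\rceil$$
without losing $\sqrt n$-estimability of $M$, and no further. The lower bounds apply to all estimators and to every larger class of sources.

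The results concern fixed $T$ and $Q$, and population quantities rather than the realizations of $S$. Our estimators use $k$, $\beta$, $K$ and $\Theta$, and we make no claim about their computational cost. Assumption 4 excludes very smooth densities such as the logistic. Theorem 1 does not cover $k(k+1)/2=Q$ for unrestricted sources, and we do not claim that Theorem 3(ii) is sharp.

## Appendix A: Proofs

The constants $c$ and $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the model class. We write $m_q$ for the columns of $M$, $b_q^\top$ for the rows of $B$, and $e_q$ for the coordinate vectors. The characteristic function of $X$ is $\varphi$.

### A.1 Proofs for Section 2

**Lemma 1.** *Suppose Assumptions 2 and 3.*

*(a) $\ker\Gamma=V$. Moreover, $\Psi_d\succeq0$ if and only if $\Gamma+D\succeq0$, and $\operatorname{rank}\Psi_d=T-Q+\operatorname{rank}(\Gamma+D)$.*

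*(b) If $k(k+1)/2<Q$, there is a smooth curve $d(s)=s\bar d+O(s^2)$, defined for small $|s|$, along which $\Gamma_s=\Gamma+\operatorname{diag}d(s)$ is positive semidefinite of rank $Q-k$. Here $\bar d\ne0$, and $\sum_q\bar d_qv_q^2=0$ for all $v\in V$.*

*Proof.* Choose $B_\perp$ with $T-Q$ independent rows and $B_\perp M=0$. Then $BM=I$ and $B\Sigma B_\perp^\top=0$. In the coordinates $(BX,B_\perp X)$, the covariance $\Psi_d$ is block diagonal, with blocks $\Gamma+D$ and $B_\perp\Sigma B_\perp^\top\succ0$. In particular, $\ker\Psi=B^\top\ker\Gamma$. This proves (a).

Part (b) is immediate for $k=0$. Otherwise take the rows of $A$ orthonormal. For small $d$, the block of $\Gamma+D$ on $V^\perp$ is positive definite. So $\Gamma+D$ is positive semidefinite of rank $Q-k$ exactly when the Schur complement of that block vanishes. This symmetric $k\times k$ matrix is smooth in $d$, vanishes at $d=0$, and has derivative $d\mapsto ADA^\top$ there. By Assumption 3(ii), the derivative is onto and has a nonzero kernel. The implicit function theorem gives the curve. ∎

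*Proof of Theorem 1.* (i) Near the origin,
$$H(t):=\nabla^2\log\varphi(t)+\Sigma=\sum_q\{\ell_q''(m_q^\top t)+1\}\,m_qm_q^\top.\tag{3}$$
Since $S_q$ is non-Gaussian, there are arbitrarily small $u$ with $\ell_q''(u)\ne-1$. Then $H(ub_q)$ is a nonzero multiple of $m_qm_q^\top$. In the second representation it equals $M^*\Delta M^{*\top}$ with $\Delta$ diagonal, so $m_q$ is proportional to a column of $M^*$. After a signed permutation, $(M^*,\Psi^*)=(M_d,\Psi_d)$ for some $d$. By Lemma 1, $\Gamma+D$ is positive semidefinite of rank at most $p=Q-k$. If $p=0$, then $d=0$.

For $p\ge1$ we use the theorem of Bekker and ten Berge (1997). It states that if $(Q-p)^2>Q+p$, then for almost every $\Lambda\in\mathbb R^{Q\times p}$ and positive diagonal $\Delta$, the matrix $\Lambda\Lambda^\top+\Delta$ has no $p$-factor decomposition with a different diagonal part. The inequality is equivalent to $k(k+1)/2>Q$. By Fubini's theorem, for almost every $\Lambda$ we may take $\Delta$ arbitrarily large. Thus $\Lambda\Lambda^\top+D$ is positive semidefinite of rank at most $p$ only for $D=0$.

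To apply this, fix $M$ and choose coordinates in which $M=[I,0]^\top$. Let $N_1$ and $N_2$ be the corresponding row blocks of $M_N$. Then $\Gamma=\Lambda\Lambda^\top$, where $\Lambda$ is $N_1$ times an orthonormal basis of $\ker N_2$. For fixed $N_2$, the map $N_1\mapsto\Lambda$ is linear and onto, so the exceptional $M_N$ form a null set. Outside it $d=0$, and the identity $\varphi(ub_q)=\psi_q(u)e^{-\Gamma_{qq}u^2/2}$ determines the sources.

(ii) Take $d=d(s)$ with $s$ small. Subtract $d_q$ from the variance of the Gaussian summand of $S_q$, and standardize. These sources, together with $(M_d,\Psi_d)$, give the same law of $X$. If $d_q\ne0$, the length of column $q$ changes. The function $|\psi_q(u)|e^{u^2/2}$ is replaced by its dilation by $(1-d_q)^{-1/2}$. This function is continuous, and it is nonconstant by Cramér's theorem. Distinct values of $d_q$ therefore give distinct source distributions, even up to reflection. ∎

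### A.2 Lower bounds for Sections 3 and 4

Fix an interior point $(M,\Psi)$ of $\Theta$. In every construction below, $B_\perp X$ has a fixed law and is independent of $Y=BX$, so it suffices to consider $Y$. We use Le Cam's method (Tsybakov, 2009, Chapter 2). If two priors have supports at distance at least $\delta$, and their $n$-sample mixtures are within $1/2$ in total variation, then the minimax squared risk is at least $c\delta^2$.

Let $f_0$ be the equal mixture of the standardized $t_7$ density and the symmetrized gamma density with characteristic function $(1+u^2/\beta)^{-\beta/2}$. Then $f_0(x)\gtrsim\langle x\rangle^{-8}$, and $f_0$ has six moments. Its characteristic function $\psi_0$ is positive, with
$$\psi_0(u)\asymp\langle u\rangle^{-\beta},\qquad |\psi_0^{(j)}(u)|\lesssim\langle u\rangle^{-\beta-j}\quad(u\ne0,\ j\le8).$$
Near zero, $\psi_0$ is a smooth function plus $|u|^7$ times a smooth function. Hence $\psi_0\in C^6$ and $u^2\psi_0\in C^8$.

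**Lemma 2.** *Let $g$ be smooth, with $g(-u)=\overline{g(u)}$ and $|g^{(j)}|\lesssim1$ for $j\le8$. Suppose $g(u)=e^{\delta u^2/2}$ for $|u|\le cU$, where $|\delta|\lesssim U^{-2}$. For large $U$, $\psi_0g$ is the characteristic function of a density between $f_0/2$ and $3f_0/2$, with mean zero and variance $1-\delta$. If also $|g|\gtrsim1$ and $|(\log|g|)'(u)|\lesssim1/\langle u\rangle$, the standardized density satisfies Assumption 4 for all $K$ above a constant.*

*Proof.* Let $f$ be the inverse Fourier transform of $\psi_0g$, and put $\eta=\psi_0(g-1)$. Then
$$\langle x\rangle^8|f(x)-f_0(x)|\lesssim\int\big(|\eta|+|\eta^{(8)}|\big).\tag{4}$$
On $|u|\le cU$, write $\eta=(u^2\psi_0)\cdot(g-1)/u^2$. The derivatives of the first factor are bounded because $\beta\ge2$, and those of the second are $O(U^{-2})$. The right side of (4) is therefore $O(U^{-1}+U^{1-\beta})$, which gives the density bounds. The mass, mean and variance are read from $\psi_0g$ at zero. The last claim follows from $\ell=\log\psi_0+\log g$. ∎

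The constants in the constructions below do not involve $K$, and they determine $K_0$.

Let $p$ be the density of $Y$ when all source densities are as in Lemma 2. Then $p(y)\gtrsim\prod_q\langle y_q\rangle^{-8}$. By Plancherel's theorem, a real function $h$ with Fourier transform $\mathcal Fh$ satisfies
$$\int\frac{h^2}{p}\lesssim\|\mathcal Fh\|_*^2:=\sum_{\alpha\in\{0,4\}^Q}\int|\partial^\alpha\mathcal Fh|^2.\tag{5}$$
With $\Gamma_s$ from Lemma 1(b), put $G_s(t)=e^{-t^\top\Gamma_st/2}$ and
$$\Omega_s(t)=e^{-c\operatorname{dist}(t,\ker\Gamma_s)^2}\prod_q\langle t_q\rangle^{-2\beta}.$$
For small $c$, the squared derivatives of $G_s(t)\prod_q\psi_0(t_q)$ of order at most four in each variable are $O(\Omega_s(t))$. This remains true after multiplication by any fixed power of $\operatorname{dist}(t,\ker\Gamma_s)$.

**Lemma 3.** *If $k\ge1$, then uniformly for small $s$,*
$$\int\Omega_s(t)\prod_{j\ne q}dt_j\lesssim\langle t_q\rangle^{-2\sigma}.$$
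*Consequently $\int_{|t|\ge cU}\langle t\rangle^a\,\Omega_s(t)\,dt\lesssim U^{a+1-2\sigma}$ for $a=0,2$.*

*Proof.* Let $t^\perp$ be the component of $t$ orthogonal to $\ker\Gamma_s$. By Assumption 3(i), $t^\perp$ and any $k$ entries of $t$ form a linear coordinate system. Partition the domain according to the set $J$ of the $k-1$ entries, other than $t_q$, that are smallest in absolute value. Each of the $Q-k$ indices $j\notin J\cup\{q\}$ then satisfies $\langle t_q\rangle\lesssim\langle t_j\rangle\langle t^\perp\rangle$. Hence
$$\Omega_s(t)\lesssim\langle t_q\rangle^{-2\sigma}e^{-c|t^\perp|^2/2}\prod_{j\in J}\langle t_j\rangle^{-2\beta}.$$
Integrate over $(t_J,t^\perp)$. For the second claim, partition according to the largest entry of $t$. ∎

Let $\zeta$ be a smooth even function equal to one on $[-1,1]$ and zero outside $[-2,2]$.

**The case $k(k+1)/2\ge Q$.** Start with all source densities equal to $f_0$. Keep $\Psi$ fixed, and replace the first characteristic function by $\psi_0(u)\exp\{\delta u^2\zeta(u)/2\}$, where $\delta=cn^{-1/2}$. By (4), the new density is $f_0\{1+O(\delta)\}$, so the one-sample $\chi^2$ divergence is $O(\delta^2)$. The standardized source satisfies Assumption 4, and standardization multiplies $m_1$ by $\sqrt{1-\delta}$. This gives the lower bound $c/n$.

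**Separation when $k(k+1)/2<Q$.** Put $d=d(U^{-2})$. We compare two hypotheses.

- Under $H_0$, the noise in $Y$ has covariance $\Gamma$, and every source has characteristic function $\psi_0$ on $|u|\le cU$.
- Under $H_1$, the noise has covariance $\Gamma+D$, and the unstandardized source $q$ has characteristic function $\psi_0(u)e^{d_qu^2/2}$ on $|u|\le cU$.

The parameter under $H_1$ is $(M_d,\Psi_d)$, which lies in $\Theta$ for large $U$. Both $\rho(M_d,M)$ and $\|\Psi_d-\Psi\|_F$ are of order $U^{-2}$. On $[-1,1]$, the standardized characteristic function under $H_1$ is
$$\psi_0(u)+\tfrac12d_q\{u\psi_0'(u)+u^2\psi_0(u)\}+O(d_q^2).$$
The expression in braces is not identically zero there, because $f_0$ is not Gaussian. Since $\psi_0$ is even and common to all sources under $H_0$, the densities are also at $\rho$-distance at least $cU^{-2}$. It remains to specify the higher frequencies so that the hypotheses are indistinguishable when $U^{-2}\asymp r_n$.

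**The case $k=0$.** Use $\psi_0$ under $H_0$ and $\psi_0(u)\exp\{d_qu^2\zeta(u/U)/2\}$ under $H_1$. The characteristic functions of $Y$ agree on $|t|\le U$. Since $\Gamma\succ0$, (5) gives $\chi^2\lesssim e^{-cU^2}$. Take $U=C\sqrt{\log n}$.

**The case $k=1<Q$.** Let $v$ span $V$. All its entries are nonzero. Use $\psi_0$ under $H_0$ and $\psi_0(u)\exp\{d_qu^2\zeta(u/(v_qU))/2\}$ under $H_1$. Put
$$F(t)=\tfrac12\sum_qd_qt_q^2\,\zeta\big(t_q/(v_qU)\big).$$
The difference between the characteristic functions of $Y$ vanishes on $|t|\le cU$, and it equals
$$\Big\{G_0(e^F-1)+e^F\int_0^{U^{-2}}\partial_sG_s\,ds\Big\}\prod_q\psi_0(t_q).\tag{6}$$
We bound the contribution of each term to $\|\cdot\|_*^2$ over $|t|\ge cU$.

The function $F$ is bounded, and its derivatives of positive order are $O(1/U)$. Lemma 1(b) gives $\sum_qd_qv_q^2=O(U^{-4})$, so $F=O(U^{-2})$ on $V$. Thus $|F(t)|\lesssim\langle\operatorname{dist}(t,V)\rangle/U$. By Lemma 3, the first term of (6) contributes $O(U^{-2}U^{1-2\sigma})$.

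If $w\in\ker\Gamma_s$, the nonnegative function $s'\mapsto w^\top\Gamma_{s'}w$ vanishes at $s$, so $w^\top(\partial_s\Gamma_s)w=0$. Hence
$$|t^\top(\partial_s\Gamma_s)t|\lesssim|t|\operatorname{dist}(t,\ker\Gamma_s).$$
It follows that $\partial_sG_s$ and its $t$-derivatives are $O(\langle t\rangle e^{-c\operatorname{dist}(t,\ker\Gamma_s)^2})$. By Minkowski's inequality and Lemma 3, the second term contributes $O(U^{-4}U^{3-2\sigma})$.

Therefore $\chi^2\lesssim U^{-2\sigma-1}$. Take $U=Cn^{1/(2\sigma+1)}$.

**The case $k\ge2$, $k(k+1)/2<Q$.** Let $U$ be an even integer. Choose a smooth $b\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}b(u-j)^2=1$. Then $b=1$ near zero. For $u\ge0$, put $\bar g(u)=1$ if $u\le U$ and $\bar g(u)=b(u-U)$ otherwise. For signs $\xi_j\in\{-1,1\}$, put
$$g_\xi(u)=\bar g(u)+\sum_{j>U}\xi_j\,\mathrm i^{\,j}\,b(u-j).$$
Extend both functions to $u<0$ by conjugation. Only adjacent terms overlap, and they are alternately real and imaginary. Hence $|g_\xi|\equiv1$.

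Give each source its own sequence of independent uniform signs. Use the characteristic functions
$$\psi_0g_\xi\quad\text{under }H_0,\qquad \psi_0g_\xi\exp\{d_qu^2\zeta(u/(2U))/2\}\quad\text{under }H_1.$$
By Lemma 2, both priors are supported on $\mathcal P$. The first part of that lemma also applies with $\bar g$ in place of $g_\xi$. If we make this replacement in every source, both hypotheses give the same characteristic function, namely $G_0(t)\prod_q\psi_0(t_q)\bar g(t_q)$.

We make the replacement one source at a time, under either hypothesis. Conditionally on the signs of the other sources, the density of $Y$ has the form $p_\xi=\bar p+\sum_{j>U}\xi_jh_j$. Let $\mathsf H_{jl}=\int h_jh_l/\bar p$. At most two bumps overlap at any frequency, so (5) and Lemma 3 give
$$0\preceq\mathsf H\preceq C\operatorname{diag}(j^{-2\sigma}),\qquad \operatorname{tr}\mathsf H^2\lesssim\sum_{j>U}j^{-4\sigma}\lesssim U^{1-4\sigma}.$$
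Let $\xi'$ be an independent copy of $\xi$. If $n^2\operatorname{tr}\mathsf H^2\le1/2$, then
$$1+\chi^2\big(\mathrm E_\xi p_\xi^{\otimes n},\bar p^{\otimes n}\big)=\mathrm E(1+\xi^\top\mathsf H\xi')^n\le\mathrm E\,e^{n\xi^\top\mathsf H\xi'}\le\det(I-n^2\mathsf H^2)^{-1/2}\le e^{n^2\operatorname{tr}\mathsf H^2}.$$
For the middle inequality, replace first $\xi$ and then $\xi'$ by standard normal variables, using $\cosh x\le e^{x^2/2}$. Truncation justifies the infinite sums, since $\sum_{j,l}|\mathsf H_{jl}|<\infty$.

Take $U\sim Cn^{2/(4\sigma-1)}$ with $C$ large. Each of the $2Q$ replacements then changes the mixture by at most $1/(4Q)$ in total variation. This completes the lower bounds in Theorems 2 and 3. ∎

### A.3 Upper bounds for Section 3

Split the sample into three parts of comparable size. The first gives a pilot estimate, the second corrects it, and the third is used for the densities.

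**The pilot.** Let $\|\eta\|_R=\sup_{|t|\le R}\max_{|\alpha|\le2}|\partial^\alpha\eta(t)|$, and let $\varphi_n$ be the empirical characteristic function. From a countable dense subset of $\mathcal P$, choose $(\widetilde M,\widetilde\Psi,\tilde f)$ whose characteristic function $\tilde\varphi$ minimizes $\|\tilde\varphi-\varphi_n\|_R$ to within $n^{-1/2}$. Tildes denote quantities computed from this pilot. Put $\varepsilon=\|\tilde\varphi-\varphi\|_R$.

The functions $x^\alpha e^{\mathrm it^\top x}$ have envelope $\langle x\rangle^2\in L^3$, and they are Lipschitz in $t$ with constant $\langle x\rangle^3\in L^2$. Their $L^2$ bracketing numbers at scale $\delta$ are therefore $O((1+R/\delta)^T)$. The bracketing maximal inequality and its moment version (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5) give
$$(\mathrm E\,\varepsilon^3)^{1/3}\lesssim\{\log(2+R)/n\}^{1/2}.\tag{7}$$

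For $k\ge1$, call $v\in\widetilde V$ *minimal* if it has exactly $Q-k+1$ nonzero entries. By Assumption 3(i), every index set of that size is the support of such a vector. We always scale it so that $|v|\asymp1$. Its nonzero entries are then of order one, by compactness of $\Theta$.

**Lemma 4.** *There is a constant $R_0$ such that the following holds for $R\ge R_0$, with constants independent of $R$. After a signed permutation of the true sources, there is a vector $d$, with entries in a fixed compact interval $I_0\subset(-\infty,1)$, such that*
$$M=\widetilde M_d+O(\varepsilon),\qquad\Psi=\widetilde\Psi_d+O(\varepsilon).\tag{8}$$
*Put $\lambda_q=\sqrt{1-d_q}$ and $h_q(u)=\ell_q(\lambda_qu)-d_qu^2/2$. Then*
$$\log\varphi(\widetilde B^\top t)=\sum_qh_q(t_q)-\tfrac12t^\top\widetilde\Gamma t+\varrho(t),\qquad\varrho(0)=0,\quad|\nabla\varrho(t)|\lesssim\varepsilon\langle t\rangle.\tag{9}$$
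*If $k\ge1$, then also*
$$|v^\top Dv|\lesssim(|d|^2+\varepsilon)|v|^2\quad(v\in\widetilde V),\qquad |d|\lesssim R^{-2}+\varepsilon^{2/(\sigma+1)}.\tag{10}$$

*Proof.* We may assume that $\varepsilon$ is below a small constant, since otherwise $d=0$ works. Second derivatives at zero give $\Sigma-\widetilde\Sigma=O(\varepsilon)$. On a fixed ball both characteristic functions are bounded away from zero, so the matrices (3) differ there by $O(\varepsilon)$.

Since $|\ell_q'(2K)|\le K$, some $u\in[0,2K]$ has $|\ell_q''(u)+1|\ge1/2$. Evaluating (3) at $ub_q$ gives $m_qm_q^\top=\widetilde M\Delta\widetilde M^\top+O(\varepsilon)$ with $\Delta$ diagonal. Thus, for $z=\widetilde Bm_q$, we have $m_q=\widetilde Mz+O(\varepsilon)$, and the off-diagonal entries of $zz^\top$ are $O(\varepsilon)$. So one entry of $z$ is of order one and the others are $O(\varepsilon)$. Different $q$ select different entries, because the least singular value of $M$ is bounded below. This proves (8) for $M$, and the identity $\Psi=\Sigma-MM^\top$ proves it for $\Psi$. Equation (9) follows from (8) and Assumption 4(ii).

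For a unit vector $v\in\widetilde V$, the vector $w=\widetilde B^\top v$ lies in $\ker\widetilde\Psi$, so $|\Psi w|\lesssim|d|+\varepsilon$. The nonzero eigenvalues of $\Psi$ are bounded below, so $w^\top\Psi w\lesssim|\Psi w|^2$. Since $w^\top\Psi w=v^\top Dv+O(\varepsilon)$, the first bound in (10) follows.

Finally, take $v$ minimal with $v_q=1$. At $t=uv$, the function $\tilde\varphi(\widetilde B^\top t)$ has modulus of order $\langle u\rangle^{-\sigma}$, and its logarithmic derivative in $t_q$ is $\tilde\ell_q'(u)$. If $1\le u\le cR$ and $\varepsilon u^\sigma\le c$, comparison with (9) gives $|h_q'(u)-\tilde\ell_q'(u)|\lesssim\varepsilon u^\sigma$. Taking real parts and using Assumption 4(iii), we obtain
$$|d_q|\lesssim u^{-2}+\varepsilon u^{\sigma-1}.$$
Choose $u=c\min\{R,\varepsilon^{-1/(\sigma+1)}\}$. ∎

With $R$ fixed, (7) and (8) show that the column directions are $\sqrt n$-estimable for every $k$.

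**The case $k(k+1)/2\ge Q$.** The map $d\mapsto\widetilde AD\widetilde A^\top$ is injective, uniformly over $\Theta$. The first bound in (10) therefore gives $|d|\le C(|d|^2+\varepsilon)$. Take $R$ to be a large constant. For small $\varepsilon$, the second bound gives $C|d|\le1/2$. Hence $|d|\lesssim\varepsilon$, which is also trivially true when $\varepsilon$ is not small. By (7) and (8), the pilot attains the rate $n^{-1/2}$.

In the remaining cases we construct $\hat d$, truncate its entries to $I_0$, and report $(\widetilde M_{\hat d},\widetilde\Psi_{\hat d})$. By (7) and (8), it suffices to prove $\mathrm E|\hat d-d|^2\lesssim r_n^2$. We condition on the pilot and write $\|\cdot\|_2$ for the conditional root mean square.

For a minimal vector $v$ and an index $q$ in its support, put
$$\widetilde Y=\widetilde BX,\qquad Z=v^\top\widetilde Y,\qquad\kappa_0(s)=\mathrm E\,e^{\mathrm isZ},\qquad\kappa_1(s)=\mathrm E\,\mathrm i\widetilde Y_qe^{\mathrm isZ}.$$
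We work on frequency ranges $[0,u]$ that satisfy, for a fixed constant $C_0$,
$$\varepsilon\le c,\qquad|d|\langle u\rangle+\varepsilon\langle u\rangle^2\le C_0.\tag{11}$$
On such a range, (9) and (10) give
$$|\kappa_0(s)|\asymp\langle s\rangle^{-\sigma},\qquad\kappa_1(s)/\kappa_0(s)=h_q'(v_qs)+O(\varepsilon\langle s\rangle)=O(1).\tag{12}$$

The coefficient of $S_q$ in $Z$ is of order one. Conditioning on all other latent variables and using Assumption 4 gives $|\mathrm E(1+\widetilde Y_q^2)e^{\mathrm isZ}|\lesssim\langle s\rangle^{-\beta}$ for all $s$. The measure $\mathrm E[(1+\widetilde Y_q^2);Z\in dz]$ therefore has a bounded density. By Plancherel's theorem, for every bounded compactly supported $\eta$,
$$\mathrm E\Big[(1+\widetilde Y_q^2)\Big|\int\eta(s)e^{\mathrm isZ}ds\Big|^2\Big]\lesssim\int|\eta|^2.\tag{13}$$

The next lemma adapts the estimator of Li and Vuong (1998).

**Lemma 5.** *Let $k\ge1$. There is an estimator $\hat h_q$ such that, whenever (11) holds and $\langle u\rangle^{2\sigma+1}\lesssim n$,*
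$$\|\hat h_q(u)-h_q(u)\|_2\lesssim n^{-1/2}\langle u\rangle^{\sigma+1/2}+\varepsilon\langle u\rangle^2.$$

*Proof.* Take $v_q=1$. Let $\hat\kappa_j$ be the empirical version of $\kappa_j$, and put $\delta_j=\hat\kappa_j-\kappa_j$. Choose $\tau(s)=c\langle s\rangle^{-\sigma}\le|\kappa_0(s)|/2$. Let $\check\kappa_0$ equal $\hat\kappa_0$ if $|\hat\kappa_0|\ge\tau$, and $\tau$ otherwise. Define $\hat h_q(u)=\int_0^u\hat\kappa_1/\check\kappa_0$. Then
$$\frac{\hat\kappa_1}{\check\kappa_0}-\frac{\kappa_1}{\kappa_0}=\frac{\delta_1-(\kappa_1/\kappa_0)\delta_0}{\kappa_0}+O\Big(\frac{|\delta_0|^2+|\delta_1|^2}{\tau^2}\Big).$$
Without truncation, this is the usual expansion of a ratio. With truncation we have $|\delta_0|\ge\tau$, and the last term dominates the others.

By (12) and (13), the integral of the linear term has variance $O(\langle u\rangle^{2\sigma+1}/n)$. Since $\mathrm E|\delta_j|^4\lesssim n^{-2}$, the integral of the remainder has root mean square $O(\langle u\rangle^{2\sigma+1}/n)$. The bias from (12) is $O(\varepsilon\langle u\rangle^2)$. ∎

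When $k\ge1$ and $k(k+1)/2<Q$, take $R=n$ and $U=r_n^{-1/2}$. Let $\mathcal G$ be the event $\varepsilon\le U^{-(\sigma+1)/2}$. By (10), condition (11) holds on $\mathcal G$ up to any fixed multiple of $U$. We have $\sigma\ge4$ if $k=1$, and $\sigma\ge6$ if $k\ge2$. In both cases (7) gives
$$\Pr(\mathcal G^c)\lesssim\big(U^{\sigma+1}\log n/n\big)^{3/2}=o(U^{-4}).\tag{14}$$
The loss is bounded, so we may work on $\mathcal G$.

**The case $k=1<Q$.** By Assumption 4(i), $\operatorname{Re}h_q(U)+\beta\log U=-d_qU^2/2+O(1)$. Put
$$\hat d_q=-2U^{-2}\{\operatorname{Re}\hat h_q(U)+\beta\log U\}.\tag{15}$$
Here $U^{2\sigma+1}=n$, so Lemma 5 gives $\|\hat d_q-d_q\|_2\lesssim U^{-2}=r_n$.

**The case $k=0$.** Take $R=R_0$ and $v=e_q$. Then $|\kappa_0(s)|\ge2\tau(s)$ for $\tau(s)=ce^{-Cs^2}$. With this threshold, define
$$\hat h_q(u)=\int_0^u\hat\kappa_1/\check\kappa_0+\widetilde\Gamma_{qq}u^2/2.$$
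The error in the ratio is $O\{(|\delta_0|+|\delta_1|)/\tau^2\}$. By (9), there is $c_1>0$ such that
$$\|\hat h_q(u)-h_q(u)\|_2\lesssim n^{-1/4}+\varepsilon\langle u\rangle^2\qquad\big(0\le u\le c_1\sqrt{\log n}\big).\tag{16}$$
Use (15) with $U=c_1\sqrt{\log n}$.

**The case $k\ge2$, $k(k+1)/2<Q$.** Now $n=U^{2\sigma-1/2}$, so $U$ lies beyond the range of Lemma 5. We first show that certain sums of the functions $\operatorname{Re}h_p$ can still be estimated.

**Lemma 6.** *Let $v$ be minimal, and put $\gamma_v(u)=\sum_p\operatorname{Re}h_p(v_pu)$. There is an estimator $\hat\gamma_v$ such that, on $\mathcal G$,*
$$\|\hat\gamma_v(u)-\gamma_v(u)\|_2\lesssim(u/U)^3+\varepsilon u^2\qquad(1\le u\le3U).$$

*Proof.* Put $W=u^4/U^3$ and $\mathcal E=W^{-1}\int_u^{u+W}|\kappa_0|^2\asymp u^{-2\sigma}$. By Assumption 4(iii), (10) and (11), we have $|\gamma_v'(s)|\lesssim1/s$ on this window. By (9), $\log|\kappa_0(s)|=\gamma_v(s)+O(\varepsilon s^2)$. Therefore
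$$\tfrac12\log\mathcal E=\gamma_v(u)+O(W/u+\varepsilon u^2).$$

Let $\widehat{\mathcal E}$ be the average of $W^{-1}\int_u^{u+W}\cos\{s(Z_i-Z_j)\}\,ds$ over pairs $i\ne j$. It is unbiased for $\mathcal E$. By (13), the second moments of the kernel and of its first projection are $O(1/W)$ and $O(u^{-2\sigma}/W)$, respectively. Hoeffding's variance formula gives
$$\frac{\operatorname{Var}\widehat{\mathcal E}}{\mathcal E^2}\lesssim\frac{u^{2\sigma}}{nW}+\frac{u^{4\sigma}}{n^2W}=U^{-1/2}(u/U)^{2\sigma-4}+(u/U)^{4\sigma-4}\lesssim(u/U)^6.$$
Truncate $\widehat{\mathcal E}$ to an interval $[cu^{-2\sigma},Cu^{-2\sigma}]$ containing $\mathcal E$, and take half its logarithm. ∎

Next we extract $d_q$ from these sums. Fix a set $\mathcal I$ of $Q-k+2$ indices containing $q$, which is possible because $k\ge2$. For $j\in\mathcal I$, let $v_j$ be a minimal unit vector with support $\mathcal I\setminus\{j\}$. On $\mathbb R^{\mathcal I}$-valued functions, define an operator and its formal adjoint by
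$$(\mathcal Ly)_j(x)=\sum_{p\ne j}v_{jp}^2\,y_p(x+\log|v_{jp}|),\qquad(\mathcal L^*w)_p(x)=\sum_{j\ne p}v_{jp}^2\,w_j(x-\log|v_{jp}|).$$
We do not need to invert $\mathcal L$. It is enough to recover one local average of $y$, and this can be done stably.

**Lemma 7.** *There is a function $w$, vanishing for $x>1$ and satisfying $|w(x)|\lesssim e^{|x|/2}$, such that $\nu=\mathcal L^*w$ is bounded by a constant, is supported in $[-C,C]$, and satisfies $\int\nu=e_q$.*

*Proof.* Let $L(z)$ be the matrix with zero diagonal and off-diagonal entries $|v_{jp}|^z$. Its determinant is entire. It is not identically zero, because $L(0)=\mathbf 1\mathbf 1^\top-I$ is nonsingular. So there is $r\in(1/4,1/2)$ for which $L(2+z)$ is invertible on $|z|=r$. By compactness of $\Theta$, we can choose $r$ from a fixed finite set so that the inverse is uniformly bounded. Define the real functions
$$P_j(x)=\frac1{2\pi\mathrm i}\oint_{|z|=r}e^{-zx}\,[L(2+z)^{-1}]_{qj}\,\frac{dz}z.$$
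Then $|P(x)|\lesssim e^{|x|/2}$, and Cauchy's formula gives $\mathcal L^*P\equiv e_q$.

Put $P^-(x)=P(x)\mathbf 1\{x<0\}$. The function $\mathcal L^*P^-$ is bounded, equals $e_q$ for $x<-C$, and vanishes for $x>C$. Hence $w(x)=P^-(x-1)-P^-(x)$ has the stated properties. ∎

Define
$$y_p(x)=e^{-2x}\{\operatorname{Re}h_p(e^x)+\beta x\}\,\mathbf 1\{x\ge0\}.$$
For $x\ge0$, Assumption 4(i) gives $y_p(x)=-d_p/2+O(e^{-2x})$. By Lemma 7,
$$\int w(x-\log U)^\top\mathcal Ly(x)\,dx=\int\nu(x-\log U)^\top y(x)\,dx=-d_q/2+O(U^{-2}).\tag{17}$$
The first integrand is supported on $[0,1+\log U]$.

For $x$ above a constant, $(\mathcal Ly)_j(x)$ equals $e^{-2x}\gamma_{v_j}(e^x)$ plus a known function, and we estimate it by Lemma 6. For smaller $x$, we estimate each $y_p$ by Lemma 5. Since $n^{-1/2}\le U^{-3}$, the root mean square error in both ranges is $O(e^xU^{-3}+\varepsilon)$.

Let $-\hat d_q/2$ be the left side of (17) with these estimates inserted. Minkowski's inequality gives
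$$\|\hat d_q-d_q\|_2\lesssim U^{-2}+\int_0^{1+\log U}U^{1/2}e^{-x/2}\big(e^xU^{-3}+\varepsilon\big)\,dx\lesssim U^{-2}+\varepsilon U^{1/2}.$$
By (7), $U\,\mathrm E\varepsilon^2=o(U^{-4})$. Together with (14), this gives $\mathrm E|\hat d-d|^2\lesssim r_n^2$ and completes the proof of Theorem 2. ∎

### A.4 Upper bounds for Section 4

Take $\hat d$ from A.3, with $\hat d=0$ when $k(k+1)/2\ge Q$, and put $\hat\lambda_q=(1-\hat d_q)^{1/2}$. Compute $\hat h_q$ from the third part of the sample. For $u\ge0$, define
$$\hat\ell_q(u)=\hat h_q(u/\hat\lambda_q)+\hat d_qu^2/(2\hat\lambda_q^2).$$
Since $\ell_q'$ is bounded,
$$|\hat\ell_q(u)-\ell_q(u)|\lesssim|(\hat h_q-h_q)(u/\hat\lambda_q)|+|\hat d_q-d_q|\langle u\rangle^2.$$
Truncate $\operatorname{Re}\hat\ell_q(u)$ from above at $K-\beta\log\langle u\rangle$, exponentiate, and extend to $u<0$ by conjugation. The resulting estimate satisfies
$$|\hat\psi_q(u)-\psi_q(u)|\lesssim\langle u\rangle^{-\beta}\min\{1,|\hat\ell_q(u)-\ell_q(u)|\}.\tag{18}$$
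Let $\hat f_q$ be the inverse Fourier transform of $\hat\psi_q\mathbf 1_{[-U_1,U_1]}$.

For $k\ge1$, take $U_1=n^{1/(2\sigma+1)}$. If $k(k+1)/2<Q$, Lemma 5 applies on $\mathcal G$ at all the required frequencies, and (14) controls $\mathcal G^c$. If $k(k+1)/2\ge Q$, then $|d|\lesssim\varepsilon$, so the lemma applies whenever $\varepsilon\langle u\rangle^2\le c$. At the other frequencies, (18) is $O(\varepsilon\langle u\rangle^{2-\beta})$. Since $\int\langle u\rangle^{4-2\beta}du<\infty$, Plancherel's theorem gives
$$\mathrm E\|\hat f_q-f_q\|_{L^2}^2\lesssim\frac{U_1^{2\sigma+2-2\beta}}n+U_1^{1-2\beta}+r_n^2\lesssim n^{-(2\beta-1)/(2\sigma+1)}+r_n^2.$$
This proves Theorem 3(ii). When $(M,\Psi)$ is known, the same argument applies with $d=0$ and $\varepsilon=0$, and the term $r_n^2$ is absent.

Beyond the threshold, the first term is $o(r_n^2)$. For $k=1$ this follows from $2\beta-1\ge5$. For $k\ge2$ we also use $5/(2\sigma+1)>8/(4\sigma-1)$, which holds because $\sigma\ge6$.

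For $k=0$, take $U_1=c\sqrt{\log n}$ with $c$ small, and use (16) in place of Lemma 5. The risk is $O(n^{-1/2}+U_1^{1-2\beta}+r_n^2)=O(r_n^2)$. This completes the proof of Theorem 3. ∎
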